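# Zeroth-Order Partial Orthogonalization Converges without an Error Floor or a Spectral Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

ZO-MOPI (Chen and Ma, 2026) optimizes an $m\times n$ matrix from function values. It keeps a momentum in a random rank-$r$ subspace and orthogonalizes $k$ directions with one warm-started power iteration per step. Its existing guarantee has an error floor, depends on three trajectory-dependent constants, and treats the power iteration as exact. We prove that the unmodified algorithm converges under smoothness and bounded variance alone. With tuned hyperparameters and up to terms of order $\epsilon^{-2}$, it finds a gradient of Frobenius norm $\epsilon$ in $O(\frac rk\,mnL\Delta_0\sigma^2\epsilon^{-4})$ evaluations. For the spectral norm the count is $O(\frac kr\,mnL\Delta_0\sigma^2\epsilon^{-4})$. At the practical choice $k=r/2$, the first bound matches that of ZO-SGD, with no rank factor. The second is smaller than the ZO-SGD bound by a factor $r/k$. The proof shows that partial orthogonalization pays for isotropic noise once, instead of $k$ times. It also shows that the random probes keep the power iteration on track without a spectral gap. For the streaming iteration, the $\epsilon^{-2}$ term contains a polynomial in $n$ of very high degree. For exact partial orthogonalization, that polynomial is just $rn$.

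## 1 Introduction

Zeroth-order (ZO) methods fine-tune large models using forward passes only (Malladi et al., 2023). Recent methods combine them with the orthogonalized updates of Muon (Jordan et al., 2024). In ZO-MOPI, Chen and Ma (2026) retain only $k$ singular directions of a subspace momentum, and follow these directions by streaming power iteration (SPI). Their main theorem states

$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(X_t)\|_F^2
=O\left(\frac1\alpha\sqrt{\frac{(\Delta_0+L\mu^2)Lk}{T}}+\frac{L_m^2\sigma_M^2}{\alpha^2}+\mu^2L^2r^2n^2\right).\tag{1}
$$

Here $\alpha$ measures the spectral concentration of the projected gradient, $L_m$ is a Lipschitz constant of the partial matrix sign, and $\sigma_M^2$ bounds the momentum error.

This leaves convergence open. The middle term does not decrease with $T$, and none of the three constants is shown to make it small. No uniform $L_m$ exists, because the partial matrix sign is scale invariant and jumps when singular values $k$ and $k+1$ meet. The proof also replaces the SPI output by the exact partial sign. The accompanying tracking lemma needs a uniform spectral gap and slowly moving singular subspaces.

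We remove all these assumptions and obtain an explicit bound that tends to zero as $T^{-1/4}$ after tuning. It covers the algorithm as specified, including finite differences, lazy resampling, momentum projection, the single power step and column normalization. One probe per step suffices, and the sampling noise may be degenerate or have only two moments. To our knowledge, this is the first such guarantee for ZO-MOPI. It is also the first we know for a ZO Muon-type method whose leading term matches that of ZO-SGD, dimensions included.

## 2 Related Work

**Zeroth-order optimization.** ZO-SGD needs $O(mnL\Delta_0(\sigma^2+\epsilon^2)\epsilon^{-4})$ evaluations (Ghadimi and Lan, 2013; see also Nesterov and Spokoiny, 2017). Xia and Yuan (2026) show that the product of dimension and $\epsilon^{-4}$ is necessary for a class in which only the population loss must be smooth. When individual samples are smooth, as here, variance reduction reaches $\epsilon^{-3}$ by storing full-size vectors and evaluating each sample at more points (Fang et al., 2018). We therefore make no minimax claim. LOZO (Y. Chen et al., 2024) and SubZero (Yu et al., 2024) analyze lazily resampled subspaces with linear updates. Like them, we argue one subspace at a time.

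**Spectral optimization methods.** Standard analyses of normalized and orthogonalized momentum bound a norm of the momentum error (Cutkosky and Mehta, 2020; Kovalev, 2025). We take from them the idea of lengthening the momentum with the horizon. Petrov et al. (2025) analyze a ZO Muon with a full-size momentum. Lang et al. (2026) analyze ZO-Muon in a static subspace. Allen et al. (2026) use matrix sensing, with exact directional derivatives and approximately low-rank gradients. Xie (2026) and X. Chen et al. (2026) compute the mean of the full matrix sign under Gaussian noise at small signal. Our Lemma 4.1 treats the partial sign at every signal strength.

**Streaming power iteration.** Dion also uses one warm-started step (Ahn et al., 2025). The analysis of Orth-Dion assumes an amortized contraction of the tracking error (Nakamori et al., 2026). Our deterministic estimate is related to the noisy power method of Hardt and Price (2014). It uses the classical invariant-cone technique and a smoothed singular-value bound in the spirit of Sankar et al. (2006). In our setting the starting subspace is arbitrary, and later matrices depend on it.

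## 3 Preliminaries

**Notations.** We write $\sigma_j(M)$ for the $j$-th largest singular value, and $\|M\|_2$, $\|M\|_F$, $\|M\|_*$ for the spectral, Frobenius and nuclear norms. The Ky Fan norm is $\|M\|_{(k)}=\sum_{j\le k}\sigma_j(M)\le\sqrt k\|M\|_F$. For an SVD $M=U\Sigma V^\top$, put $\operatorname{msign}_k(M)=U_{[:,1:k]}V_{[:,1:k]}^\top$, with ties broken arbitrarily. The letter $C$ denotes absolute constants that may change between lines.

**Zeroth-order optimization.** We minimize $f(X)=\mathbb E_\xi F(X;\xi)$ over $\mathbb R^{m\times n}$. The initial gap $\Delta_0=f(X_0)-\inf f$ is finite.

**Assumption 1.** Each $\nabla F(\cdot;\xi)$ is $L$-Lipschitz in Frobenius norm, and $\mathbb E\nabla F(X;\xi)=\nabla f(X)$. Moreover, $\mathbb E\|\nabla F(X;\xi)-\nabla f(X)\|_F^2\le\sigma^2$ for every $X$.

We make the usual regime $r\ll\min\{m,n\}$ quantitative by assuming throughout that
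$$1\le k\le r,\qquad 4r\le n,\qquad r\log(er)\le m.$$
We write $d=rn$.

**ZO-MOPI.** The algorithm runs in epochs of $\nu$ steps. Each epoch draws $A\in\mathbb R^{m\times r}$ with orthonormal columns and uniformly random range. It then replaces the momentum $M$, initially zero, by $\frac1mA^\top A^{\rm old}M$. Each step draws one fresh sample $\xi_t$ and $N$ independent standard Gaussian probes $B_t^i\in\mathbb R^{r\times n}$, and sets

$$
\begin{aligned}
\hat G_t&=\frac1N\sum_{i=1}^N\frac{F(X_{t-1}+\mu AB_t^i;\xi_t)-F(X_{t-1}-\mu AB_t^i;\xi_t)}{2\mu}B_t^i,\\
M_t&=\beta M_{t-1}+(1-\beta)\hat G_t,\\
V_t&=\operatorname{QR}(M_t^\top M_tV_{t-1}),\qquad O_t=\operatorname{NormalizeColumns}(M_tV_t)V_t^\top,\\
X_t&=X_{t-1}-\eta AO_t.
\end{aligned}
$$

The matrix $V_t\in\mathbb R^{n\times k}$ has orthonormal columns, starts arbitrarily and is carried across epochs. If the input to QR is rank deficient, any measurable choice of QR factor is allowed. Normalization leaves zero columns at zero.

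The *exact variant*, which is the one treated in the proof of (1), uses $O_t=\operatorname{msign}_k(M_t)$. In both variants $\|O_t\|_F\le\sqrt k$.

## 4 Method

Let $W=1/(1-\beta)$ be the length of the momentum window. For a sufficiently large absolute constant $C_0$, we require

$$N\le n/k,\qquad NW\ge C_0rn,\qquad \nu\ge C_0W.\tag{H}$$

When studying one epoch, we number its steps $1,\dots,\nu$. We condition on its initial state $(X_0,A,M_0,V_0)$, taken after the momentum projection. Define

$$
\begin{gathered}
G=A^\top\nabla f(X_0),\qquad
\sigma_A^2=\mathbb E_\xi\|A^\top\nabla F(X_0;\xi)-G\|_F^2,\\
\rho=L(\eta\sqrt k\,\nu+\mu d),\qquad
\mathcal E=\sqrt{\frac n{NW}}\,(\|G\|_F+\sigma_A)+\sqrt k\,\rho.
\end{gathered}
$$

**Why noise is paid for only once.** The main error in the momentum is a multiple $sZ$ of a standard Gaussian matrix (Lemma B.1). The usual argument charges its Ky Fan norm, which has order $ks\sqrt n$. We instead retain the difference in
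$$\langle G,\operatorname{msign}_k(G+sZ)\rangle\ge\|G+sZ\|_{(k)}-\|sZ\|_{(k)},$$
where most of the noise cancels.

**Lemma 4.1.** *Let $G\in\mathbb R^{r\times n}$ and $s\ge0$ be fixed, and let $Z$ be standard Gaussian. Then*
$$
\mathbb E\|G+sZ\|_{(k)}-\mathbb E\|sZ\|_{(k)}\ge\psi(G)-3s\sqrt n,
\qquad
\psi(G):=\max\Big\{\tfrac14\sqrt{k/r}\,\|G\|_F,\ \|G\|_2\Big\}.
$$

The proof is in Appendix A. When $k\asymp r$, this saves a factor $k^2$ in the leading query count over the usual argument.

**Why SPI needs no spectral gap.** Without a gap, the dominant subspace need not be well defined. We therefore measure tracking through singular values, using the *deficit*
$$\operatorname{def}(M,V)=\max_{p\le k}\big[\sigma_p(M)-\sigma_p(MV_{[:,1:p]})\big].$$

A power step never increases the deficit, but it can stall at a non-dominant invariant subspace. We show that every step with a non-negligible sample gradient ends such a stall with high probability. The remaining steps barely increase the deficit.

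**Lemma 4.2.** *Suppose Assumption 1 and (H) hold, $\mu\le\eta/d$, and $K:=W^{1/2400}\ge C_0n^4$. Put $\Lambda=\|M_0\|_F+\|G\|_F+\sqrt r\,\mathcal E$. For each $t\le\nu$, with probability at least $1-C/K$, we have $\|M_t\|_F\le K\Lambda$ and*
$$\min\big\{\operatorname{def}(M_t,V_t),\ \|M_t-\beta^tM_0\|_F\big\}\le K^{-11}\Lambda.$$

The second entry of the minimum covers an epoch that has added almost nothing to the momentum so far. The proof is in Appendix B.

### 4.1 The Convergence Guarantee

We now number the iterates over the whole run.

**Theorem 4.3.** *There are absolute constants $C_0,C_1,C$ with the following property. Suppose Assumption 1 and (H) hold, $\eta,\mu>0$, and $T$ is a multiple of $\nu$. Run either*

- *(a) the exact variant, or*
- *(b) unmodified ZO-MOPI, with $W\ge n^{C_1}$ and $\mu\le\eta/(rn)$.*

*Then*
$$
\frac1T\sum_{t<T}\mathbb E\Big[\|\nabla f(X_t)\|_2+\sqrt{\tfrac kr}\|\nabla f(X_t)\|_F\Big]
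\le C\sqrt{\frac mr}\Big(\frac{\Delta_0}{\eta T}+L\eta k\nu+L\mu\sqrt k\,rn\Big)+C\sigma\sqrt{\frac n{NW}}.\tag{2}
$$

Every quantity on the right is a problem constant or a hyperparameter. Taking $W\asymp\nu\asymp\sqrt T$, $\eta\asymp T^{-3/4}$ and $\mu\le\eta/(rn)$ makes it $O(T^{-1/4})$.

**Corollary 4.4.** *Let $0<\epsilon^2\le L\Delta_0$ and $1\le N\le n/k$. Put $W_0=rn$ in case (a) and $W_0=n^{C_1+1}$ in case (b). With the hyperparameters in Appendix C, a uniformly random iterate $\hat X$ meets each target below within the stated number of function evaluations.*

| Target | Function evaluations |
|---|---|
| $\mathbb E\Vert\nabla f(\hat X)\Vert_F\le\epsilon$ | $O\left(\dfrac rk\dfrac{mnL\Delta_0\sigma^2}{\epsilon^4}+\dfrac{mW_0L\Delta_0}{\epsilon^2}\right)$ |
| $\mathbb E\Vert\nabla f(\hat X)\Vert_2\le\epsilon$ | $O\left(\dfrac kr\dfrac{mnL\Delta_0\sigma^2}{\epsilon^4}+\dfrac kr\dfrac{mW_0L\Delta_0}{\epsilon^2}\right)$ |

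The second row quantifies the benefit of truncation. Suppose the gradients have stable rank at most $\varrho$, meaning $\|\nabla f\|_F^2\le\varrho\|\nabla f\|_2^2$. Then the leading factor $r/k$ in the first row improves to $\min\{r/k,\ \varrho^2k/r\}$.

We bound the mean gradient norm, as is customary for normalized updates. The concentration condition behind (1), read for the unsmoothed gradient, is $\|A^\top\nabla f\|_{(k)}\ge\alpha\|\nabla f\|_F^2$. It implies $\|\nabla f\|_F^2\le(\sqrt k/\alpha)\|\nabla f\|_F$. Under that condition, (2) also sends the left side of (1) to zero.

Our exponent $C_1$ is very large: the proof asks for $W$ of order $n^{9600}$. Part (b) thus establishes the rate and its leading dimension dependence as $\epsilon\to0$, but does not cover the momentum values used in practice. Part (a) needs only (H).

## 5 Conclusion

ZO-MOPI converges under smoothness and bounded variance. The leading term of its query bound matches that of ZO-SGD when $k\asymp r$, and improves on it for low-rank gradients when $k\ll r$. It remains open whether SPI has the same guarantee with a short momentum window, and whether the Frobenius factor $r/k$ is necessary.

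## References

- K. Ahn et al. (2025). Dion: Distributed orthonormalized updates. arXiv:2504.05295.
- S. Allen, C. Cherry, A. Eck, S. Becker, D. McKenzie (2026). Gradient-free optimization for matrix functions. arXiv:2609.03170.
- R. Bhatia (1997). *Matrix Analysis*. Springer.
- J. Chen, Z. Ma (2026). Accelerating zeroth-order spectral optimization with partial orthogonalization from power iteration. arXiv:2605.09034.
- X. Chen, B. Li, L. Wang, P. Lu (2026). When and how does Muon precondition? The role of structured gradient noise. arXiv:2610.31728.
- Y. Chen, Y. Zhang, L. Cao, K. Yuan, Z. Wen (2024). Enhancing zeroth-order fine-tuning for language models with low-rank structures. arXiv:2410.07698.
- A. Cutkosky, H. Mehta (2020). Momentum improves normalized SGD. ICML.
- K. Davidson, S. Szarek (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
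- C. Davis, W. Kahan (1970). The rotation of eigenvectors by a perturbation III. *SIAM J. Numer. Anal.* 7.
- C. Fang, C. J. Li, Z. Lin, T. Zhang (2018). SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. NeurIPS.
- S. Ghadimi, G. Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM J. Optim.* 23.
- M. Hardt, E. Price (2014). The noisy power method: A meta algorithm with applications. NeurIPS.
- K. Jordan et al. (2024). Muon: An optimizer for hidden layers in neural networks. Blog post.
- D. Kovalev (2025). Understanding gradient orthogonalization for deep learning via non-Euclidean trust-region optimization. arXiv:2503.12645.
- Y. Lang et al. (2026). Powering up zeroth-order training via subspace gradient orthogonalization. arXiv:2602.17155.
- S. Malladi et al. (2023). Fine-tuning language models with just forward passes. NeurIPS.
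- T. Nakamori et al. (2026). Orth-Dion: Eliminating geometric mismatch in distributed low-rank spectral optimization. arXiv:2605.16341.
- Y. Nesterov, V. Spokoiny (2017). Random gradient-free minimization of convex functions. *Found. Comput. Math.* 17.
- E. Petrov et al. (2025). Leveraging coordinate momentum in SignSGD and Muon. arXiv:2506.04430.
- A. Sankar, D. Spielman, S.-H. Teng (2006). Smoothed analysis of the condition numbers and growth factors of matrices. *SIAM J. Matrix Anal. Appl.* 28.
- Y. Xia, X.-T. Yuan (2026). On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652.
- X. Xie (2026). Muon under gradient noise and the limits of orthogonalization near optima. arXiv:2609.32861.
- Z. Yu et al. (2024). Zeroth-order fine-tuning of LLMs in random subspaces. arXiv:2410.08989.

## Appendix A: Analysis of Partial Orthogonalization under Noise

We use the following standard facts.

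**(F1)** We have $\|M\|_{(k)}=\max\{\langle M,O\rangle:\operatorname{rank}O\le k,\ \|O\|_2\le1\}$. Singular values are 1-Lipschitz in spectral norm and interlace when a row or column is deleted. Also $\sum_j(\sigma_j(M)-\sigma_j(M'))^2\le\|M-M'\|_F^2$ (Bhatia, 1997).

**(F2)** A standard Gaussian $p\times q$ matrix with $p\le q$ has $\mathbb E\sigma_1\le\sqrt q+\sqrt p$ and $\mathbb E\sigma_p\ge\sqrt q-\sqrt p$ (Davidson and Szarek, 2001). By the Gaussian Poincaré inequality, a $\lambda$-Lipschitz function of it has variance at most $\lambda^2$.

**(F3)** A uniformly random rank-$p$ orthogonal projector $\Pi$ on $\mathbb R^q$ satisfies $\mathbb E\|\Pi H\|_F^2=(p/q)\|H\|_F^2$. In both Frobenius and spectral norm,
$$\mathbb E\|\Pi H\|\ge\sqrt{p/(3q)}\,\|H\|.$$
Indeed, $\mathbb E\|\Pi x\|^4=\frac{p(p+2)}{q(q+2)}$ for unit $x$, so convexity gives $\mathbb E\|\Pi H\|_F^4\le3(p/q)^2\|H\|_F^4$. Hölder's inequality yields the Frobenius bound. Applying it to a top singular vector yields the spectral bound.

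**(F4)** If the projectors onto two subspaces are at spectral distance $x<1$, some orthogonal $R$ with $\|R-I\|_2\le2x$ maps one subspace onto the other (Davis and Kahan, 1970).

### Proof of Lemma 4.1

The case $s=0$ is immediate. Let $s>0$, and note that $\mathbb E\|Z\|_2\le\frac32\sqrt n$.

*Frobenius bound.* Let $U\Sigma V^\top$ be the rank-$k$ truncated SVD of $sZ$. Complete $V$ to an orthogonal matrix $[V,V_\perp]$, and put $H=U^\top GV_\perp$. Changing the signs of columns preserves singular values, so
$$\|\pm G+sZ\|_{(k)}\ge\|U^\top(\pm G+sZ)\|_*=\big\|[\Sigma\pm U^\top GV,\ H]\big\|_*.$$
The two left sides have equal expectations. Averaging and using convexity gives
$$\mathbb E\|G+sZ\|_{(k)}\ge\mathbb E\operatorname{tr}(\Sigma^2+HH^\top)^{1/2}.$$
For $x\in[0,1]$,
$$\frac{\mathrm d}{\mathrm dx}\operatorname{tr}(\Sigma^2+xHH^\top)^{1/2}\ge\frac{\|H\|_F^2}{2\sqrt{\|\Sigma\|_2^2+x\|H\|_F^2}}.$$
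Integration gives $\operatorname{tr}(\Sigma^2+HH^\top)^{1/2}\ge\|sZ\|_{(k)}+\|H\|_F-\|sZ\|_2$.

By rotational invariance, the projectors $UU^\top$ and $VV^\top$ are independent and uniform. Two applications of (F3), with $n-k\ge3n/4$, give $\mathbb E\|H\|_F\ge\sqrt{k/(12r)}\,\|G\|_F$. This proves the first bound.

*Spectral bound.* Rotate so that $G$ is block diagonal with blocks $\|G\|_2$ and $G'$. Let $Z'$ be $Z$ without its first row and column. By (F1),
$$\|G+sZ\|_{(k)}\ge\|G\|_2+sZ_{11}+\|G'+sZ'\|_{(k-1)}.$$
Symmetry and convexity give $\mathbb E\|G'+sZ'\|_{(k-1)}\ge\mathbb E\|sZ'\|_{(k-1)}$. Interlacing gives $\|Z'\|_{(k-1)}\ge\|Z\|_{(k)}-2\|Z\|_2$. Taking expectations finishes the proof. ∎

### From a small deficit to a descent direction

The normalized columns used by SPI need not be orthogonal. The next lemma accounts for this.

**Lemma A.1.** *Let $M=G+Y+D+D'$ be $r\times n$, let $V\in\mathbb R^{n\times k}$ have orthonormal columns, and let $O=\operatorname{NormalizeColumns}(MV)V^\top$. Let $0<\theta\le k^{-3/2}$ and $\lambda>0$. Suppose that either*

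- *(i) $\|M\|_2\le\lambda$ and $\operatorname{def}(M,V)\le\theta^6\lambda$, or*
- *(ii) $\|M-D'\|_F\le\theta\lambda$.*

*Then, with $J=(\|Y\|_2-7\sigma_r(G+Y))_+$,*
$$\|G+Y\|_{(k)}-\|Y\|_{(k)}-\langle G,O\rangle\le9\sqrt k(\|D\|_F+\|D'\|_F)+\|Y\|_2+kJ+15k\theta\lambda.$$
*Moreover, if $Y=sZ$ with $G,s$ fixed and $Z$ standard Gaussian, then $k\,\mathbb EJ\le4s\sqrt n$.*

*Proof.* In case (i), put $x=\sqrt k\|D+D'\|_F$, and let $v_j$ be the columns of $V$. We have $\|Mv_j\|\ge\sigma_j(M)-\theta^6\lambda$. Since $\langle M,O\rangle=\sum_j\|Mv_j\|$,
$$\langle G,O\rangle\ge\|G+Y\|_{(k)}-\langle Y,O\rangle-2x-k\theta\lambda.\tag{3}$$

Let $\Gamma=V^\top M^\top MV$. Interlacing gives $\|\Gamma\|_F^2\le\sum_{j\le k}\sigma_j(M)^4$, while $\Gamma_{jj}^2\ge\sigma_j(M)^4-4\theta^6\lambda^4$. So the off-diagonal part of $\Gamma$ has Frobenius norm at most $2\sqrt k\,\theta^3\lambda^2$.

Let $p$ count the indices $j\le k$ with $\sigma_j(M)>2\theta\lambda$. For these indices $\|Mv_j\|\ge\theta\lambda$. The Gram matrix of the first $p$ normalized columns is therefore within $2\sqrt k\,\theta$ of the identity. By (F1), these columns contribute to $\langle Y,O\rangle$ at most
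$$(1+\sqrt k\,\theta)\|Y\|_{(k)}\le\|Y\|_{(k)}+\|Y\|_2.$$
The other columns contribute at most
$$(k-p)\|Y\|_2\le kJ+7\sum_{p<j\le k}\sigma_j(G+Y)\le kJ+14k\theta\lambda+7x.$$
Substitution in (3) proves case (i).

In case (ii), put $x=\sqrt k\|G+Y\|_F\le\sqrt k(\|D\|_F+\theta\lambda)$. Then $\|G+Y\|_{(k)}\le x$, and
$$-\langle G,O\rangle\le x+k\|Y\|_2\le8x+kJ.$$
This proves case (ii).

For the last claim, let the columns of $V_G$ be $n-r$ orthonormal vectors in $\ker G$. Then $J\le s\phi_+$, where $\phi=\|Z\|_2-7\sigma_r(ZV_G)$. By (F2) and $n\ge4r$, we have $\mathbb E\phi\le-\sqrt n$ and $\operatorname{Var}\phi\le64$. The first bound implies $\phi_+\le(\phi-\mathbb E\phi)^2/(4\sqrt n)$. Thus $k\,\mathbb EJ\le16ks/\sqrt n\le4s\sqrt n$. ∎

## Appendix B: Convergence Analysis

We work within one epoch until the last part of the proof. Let $\mathcal F_t$ be the history after step $t$. The constants $C$ do not depend on $C_0$. Put $b_t=\beta^t/(1-\beta^t)$.

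**Lemma B.1.** *Under Assumption 1 and (H), for each $1\le t\le\nu$ one can write*
$$(1+b_t)M_t=G+sZ+D+b_tM_0,$$
*where $Z$ is standard Gaussian and independent of $s\ge0$, and*
$$n\,\mathbb Es^2+k\,\mathbb E\|D\|_F^2\le C(1+b_t)\mathcal E^2.$$

*Proof.* The weights $w_j=(1+b_t)\beta^{t-j}/W$, for $1\le j\le t$, sum to one. They satisfy $\sum_jw_j^2\le(1+b_t)/W$, and
$$(1+b_t)M_t=b_tM_0+\sum_jw_j\hat G_j.$$

Put $G_j^0=A^\top\nabla F(X_0;\xi_j)$ and $G_j=A^\top\nabla F(X_{j-1};\xi_j)$. Then $\|G_j-G_j^0\|_F\le L\eta\sqrt k\,\nu$. By smoothness, the difference quotient for a probe $B$ at step $j$ equals $\langle G_j^0,B\rangle+e$, where
$$|e|\le|\langle G_j-G_j^0,B\rangle|+\tfrac12L\mu\|B\|_F^2.$$

Given $(\mathcal F_{j-1},\xi_j)$, the $N$ matrices $eB$ are independent. Each has mean of norm at most $(\mathbb Ee^2)^{1/2}\le C\rho$, and second moment at most $Cd\rho^2$. Split their total weighted contribution $D_1$ into conditional means and martingale differences. Since $NW\ge d$, this gives
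$$\mathbb E\|D_1\|_F^2\le C\rho^2\Big(1+\frac{d(1+b_t)}{NW}\Big)\le C(1+b_t)\rho^2.$$

Let $g_j=G_j^0/\|G_j^0\|_F$, or any fixed unit matrix if $G_j^0=0$. Put $\gamma_{ji}=\langle g_j,B_j^i\rangle$. Draw auxiliary independent standard normals $\gamma'_{ji}$, and set $Z_j^i=B_j^i+(\gamma'_{ji}-\gamma_{ji})g_j$. Then
$$\langle G_j^0,B_j^i\rangle B_j^i=\|G_j^0\|_F\,\gamma_{ji}Z_j^i+\gamma_{ji}(\gamma_{ji}-\gamma'_{ji})G_j^0.$$

Given all the $\xi_j$ and $\gamma_{ji}$, the $Z_j^i$ are independent standard Gaussian matrices. The weighted sum of the first terms is therefore $sZ$, with $Z$ standard Gaussian and independent of $s$, and
$$\mathbb Es^2\le\frac{1+b_t}{NW}(\|G\|_F^2+\sigma_A^2).$$

The variable $\gamma(\gamma-\gamma')$ has mean 1 and variance 3, and is independent of $\xi_j$. So the weighted sum of the second terms is $G+D_2$, where
$$\mathbb E\|D_2\|_F^2\le\frac{1+b_t}W\Big(\sigma_A^2+\frac3N(\|G\|_F^2+\sigma_A^2)\Big).$$
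Take $D=D_1+D_2$ and use $k\le n/N$. ∎

### Proof of Lemma 4.2

**Step 1: normalization and monotonicity.** Put
$$\delta=K^{-12},\qquad W=\delta^{-200},\qquad \ell=\lceil\delta^{-4}\rceil.$$
Taking $C_0$ large makes $\delta$ smaller than any required absolute constant. We also have $N\le n\le d\le\sqrt K$.

Measure gradients, momenta and $L$ in units of $K\Lambda$. The definition of $\Lambda$ and the condition $\mu\le\eta/d$ give
$$\|M_0\|_F,\ \|G\|_F,\ \rho\le\frac1K,\qquad \sigma_A\le\frac{\sqrt W}K,\qquad L\eta\sqrt k,\ L\mu d\le\frac1W.\tag{4}$$
Our goal becomes $\|M_t\|_F\le1$, with the minimum in the lemma at most $\delta$.

With $G_j$ as in Lemma B.1, we have $\mathbb E[\|G_j\|_F^2\mid\mathcal F_{j-1}]\le9W/K^2$. Gaussian moment bounds give
$$
\mathbb E[\|\hat G_j\|_F^4\mid\mathcal F_{j-1},\xi_j]^{1/4}\le C\sqrt d\Big(\|G_j\|_F+\frac1W\Big),
\qquad
\mathbb E\|\hat G_j\|_F^2\le\frac{CdW}{K^2}\le W.\tag{5}
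$$

The deficit lies in $[0,\|M\|_2]$, is positively homogeneous in $M$, and is 2-Lipschitz in $M$. For $S=M^\top M$ and $Sx\ne0$, Cauchy–Schwarz gives
$$\frac{x^\top S^3x}{x^\top S^2x}\ge\frac{x^\top Sx}{x^\top x}.$$
If $\sigma_p(MV_{[:,1:p]})>0$, a power step replaces the span of the first $p$ columns by its image under $S$. Hence a power step cannot increase the deficit. Writing $\operatorname{def}_j=\operatorname{def}(M_j,V_j)$, we obtain
$$\operatorname{def}_j\le\beta\operatorname{def}_{j-1}+2\|\hat G_j\|_F/W.\tag{6}$$

**Step 2: few starting subspaces can stall.** Fix $p\le k$. We use three definitions for sequences of $r\times n$ matrices indexed by $0,\dots,\ell$.

A sequence $(H_i)$ *succeeds* on a $p$-dimensional subspace $\mathcal V$ if either $\sigma_p(H_\ell)\le\delta/2$ or the following holds. For every nonzero $x\in\mathcal V$, the vector $x'=(H_\ell^\top H_\ell)\cdots(H_0^\top H_0)x$ is nonzero and satisfies
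$$\|H_\ell x'\|\ge(\sigma_p(H_\ell)-\delta/2)\|x'\|.$$
If the first $p$ columns initially span $\mathcal V$, success implies that SPI ends with the $p$-th term of the deficit at most $\delta/2$.

A sequence $(P_i)$ is *$\varepsilon$-bad* for $\mathcal V$ if some $(H_i)$ with $\max_i\|H_i-P_i\|_2\le\varepsilon$ does not succeed on $\mathcal V$. This condition is semialgebraic, hence measurable.

A sequence $(P_i)$ is *calm* if $\|P_0\|_2\le2$ and $\max_i\|P_i-P_0\|_2\le\delta^7$.

From now on $\varepsilon=\delta^{348}$ and $u=\delta^{344}$.

**Lemma B.2.** *For each calm $(P_i)$ there is a subspace $\mathcal Q$ of dimension at least $p$ with the following property. If $\|\Pi_{\mathcal Q}x\|\ge u\|x\|$ for all $x\in\mathcal V$, then $(P_i)$ is not $\varepsilon$-bad for $\mathcal V$.*

*Proof.* Let $(H_i)$ be within $\varepsilon$ of $(P_i)$. If $\sigma_p(P_0)\le\delta/4$, then $\sigma_p(H_\ell)\le\delta/2$, and we may take $\mathcal Q=\mathbb R^n$.

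Otherwise, $[\sigma_p(P_0)-\delta/4,\sigma_p(P_0)]$ contains an open interval of length $\delta/(8n)$ free of singular values of $P_0$. Put $S=P_0^\top P_0$ and $g=\delta^3\le(\delta/8n)^2$. There is then a number $a$ such that $S$ has no eigenvalue in $(a,a+g)$ and
$$\sqrt a\ge\sigma_p(P_0)-\delta/4,\qquad a+g\le\sigma_p(P_0)^2\le4.$$
Let $\Pi_+$ and $\Pi_-$ be the spectral projectors above and below this interval. Then $\operatorname{rank}\Pi_+\ge p$. Both $P_i^\top P_i$ and $H_i^\top H_i$ are within $\delta^6$ of $S$, and they are within $5\varepsilon$ of each other.

Consider the cone $\|\Pi_-y\|\le\delta^2\|\Pi_+y\|$. If $y$ lies in it and $\|S'-S\|_2\le\delta^6$, then
$$\|\Pi_+S'y\|\ge(a+g-2\delta^6)\|\Pi_+y\|,\qquad\|\Pi_-S'y\|\le(a\delta^2+2\delta^6)\|\Pi_+y\|.$$
Thus $S'$ preserves the cone, and $\|S'y\|\ge(a+3g/4)\|y\|$ on it.

Define subspaces backwards by
$$\mathcal Q_\ell=\operatorname{range}\Pi_+,\qquad\mathcal Q_{i-1}=P_i^\top P_i\mathcal Q_i,\qquad\mathcal Q=\mathcal Q_{-1}.$$
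They depend only on $(P_i)$. They lie in the cone and have equal dimensions, so $\|\Pi_{\mathcal Q_i}-\Pi_+\|_2\le\delta^2$.

Take $x_{-1}\in\mathcal V\setminus\{0\}$ and set $x_i=H_i^\top H_ix_{i-1}$. Put $h_i=\|\Pi_{\mathcal Q_i}x_i\|$ and $z_i=\|\Pi_-x_i\|$, so that $\|x_i\|\le2(h_i+z_i)$. Test $x_i$ against a unit vector $y\in\mathcal Q_i$ for which $P_i^\top P_iy$ points along $\Pi_{\mathcal Q_{i-1}}x_{i-1}$. This gives
$$h_i\ge(a+3g/4)h_{i-1}-10\varepsilon(h_{i-1}+z_{i-1}).$$
Comparison with $S$ gives
$$z_i\le az_{i-1}+2\delta^6(h_{i-1}+z_{i-1}).$$

Initially $z_{-1}/h_{-1}\le1/u$. While this ratio is at most $1/u$, the inequality $20\varepsilon/u\le g/4$ implies $h_i\ge(a+g/2)h_{i-1}>0$. Therefore
$$\frac{z_i}{h_i}\le(1-\omega)\frac{z_{i-1}}{h_{i-1}}+8\delta^3\omega,\qquad\omega=\frac{g/4}{a+g/2}\ge\frac g{16}.$$
The ratio stays at most $1/u$ and ends below $e^{-1/(16\delta)}/u+8\delta^3\le9\delta^3$. Hence $x_\ell\ne0$ and
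$$\|H_\ell x_\ell\|\ge(\sqrt a-18\delta^3-2\delta^7)\|x_\ell\|\ge(\sigma_p(H_\ell)-\delta/2)\|x_\ell\|.\qquad∎$$

**Step 3: a probe ends a stall.** Call step $j$ *active* if $\|G_j\|_F\ge\delta^2$. For $j+\ell\le\nu$, define the event
$$\mathcal B_j=\{j\text{ is active},\ \|M_{j-1}\|_F\le1,\ \|M_j\|_F\le1,\ \operatorname{def}_{j+\ell}>\delta/2\}.$$

**Lemma B.3.** $\Pr(\mathcal B_j\mid\mathcal F_{j-1},\xi_j)\le\delta^{15}$.

*Proof.* Condition on $(\mathcal F_{j-1},\xi_j)$, with $j$ active and $\|M_{j-1}\|_F\le1$. Fix $p\le k$. Let $V$ be the first $p$ columns of $V_{j-1}$, and let $\mathcal V$ be their span. By a union bound over $p$, it suffices to prove
$$\Pr\big(\|M_j\|_F\le1\text{ and }(M_{j+i})_{0\le i\le\ell}\text{ does not succeed on }\mathcal V\big)\le C\delta^{16}.\tag{7}$$

*Freezing the iterate.* For $0\le i\le\ell$, let
$$\tilde G_i=\frac1N\sum_{l=1}^N\langle A^\top\nabla F(X_{j-1};\xi_{j+i}),B_{j+i}^l\rangle B_{j+i}^l,$$
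and put
$$P=\beta M_{j-1}+\frac{\tilde G_0}W,\qquad\Xi_i=\frac1W\sum_{l=1}^i\beta^{i-l}\tilde G_l.$$
Then $P$ is independent of $\Xi=(\Xi_i)$. Smoothness, (4) and the moment bounds of Step 1 give
$$
\mathbb E\max_i\|M_{j+i}-\beta^iP-\Xi_i\|_F\le\frac{C\sqrt d\,\ell^2}{W^2}\le\delta^{391},
\qquad
\mathbb E\max_i\|\Xi_i\|_F\le\frac\ell{\sqrt W}\le2\delta^{96}.
$$

Let $\mathcal A(P,\Xi)$ be the event that $\|P\|_2\le2$, that $\max_i\|\Xi_i\|_F\le\delta^{80}$, and that $(\beta^iP+\Xi_i)$ is $(\varepsilon/2)$-bad for $\mathcal V$. By Markov's inequality, the left side of (7) is at most $\Pr(\mathcal A(P,\Xi))+3\delta^{16}$.

*A small rotation barely changes the law.* We claim that for each fixed orthogonal $R$ with $\|R-I\|_2\le\delta^{317}$,
$$d_{\rm TV}(P,PR)\le C\delta^{16}.\tag{8}$$
Write $P=\beta M_{j-1}+\zeta Y$, where
$$\bar G=\frac{G_j}{\|G_j\|_F},\qquad Y=\sum_{l=1}^N\langle\bar G,B_j^l\rangle B_j^l,\qquad\zeta=\frac{\|G_j\|_F}{NW}\ge\delta^{203}.$$
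Then $PR=\beta M_{j-1}+\zeta\Phi(Y)$, for the affine isometry
$$\Phi(Y)=YR+\zeta^{-1}\beta M_{j-1}(R-I).$$

Decompose $Y=a\bar G+y$ with $y\perp\bar G$. Then $a\sim\chi_N^2$, and given $a$ we have $y\sim\mathcal N(0,aI_{d-1})$. So $Y$ has density proportional to
$$a^{(N-d-1)/2}\exp\big(-a/2-\|y\|_F^2/(2a)\big),\qquad a>0.$$

With probability at least $1-2\delta^{16}$, we have $a\ge\delta^{32}$ and $\|Y\|_F\le\delta^{-17}$. The map $\Phi$ moves such points by at most $2\delta^{114}$. Along the connecting segment, the gradient of the log density has norm at most $C\delta^{-98}$. As $\Phi$ preserves volume, every Borel set $\mathcal S$ satisfies
$$\Pr(\Phi(Y)\in\mathcal S)\le2\delta^{16}+e^{C\delta^{16}}\Pr(Y\in\mathcal S).$$
This proves (8).

*Transferring the rotation to the starting subspace.* A sequence $(H_i)$ succeeds on $\mathcal V$ exactly when $(H_iR^\top)$ succeeds on $R\mathcal V$. On $\mathcal A(PR,\Xi)$ we have $\|\Xi_iR^\top-\Xi_i\|_2\le\delta^{397}\le\varepsilon/2$. On that event, therefore, $(\beta^iP+\Xi_i)$ is calm and $\varepsilon$-bad for $R\mathcal V$. By (8) and independence,
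$$\Pr(\mathcal A(P,\Xi))\le C\delta^{16}+\Pr\big((\beta^iP+\Xi_i)\text{ is calm and $\varepsilon$-bad for }R\mathcal V\big).\tag{9}$$

Draw an independent standard Gaussian $\Omega\in\mathbb R^{n\times p}$, and let $\mathcal V_\Omega=\operatorname{range}(V+\delta^{327}\Omega)$. Except with probability $\delta^{16}$, we have $\|\Omega\|_F\le\delta^{-9}$. For each such $\Omega$, (F4) gives an $R$ allowed in (8) with $R\mathcal V=\mathcal V_\Omega$.

Now fix a calm sequence, and let the columns of $Q$ be $p$ orthonormal vectors in its subspace $\mathcal Q$. For $\Omega$ as above, Lemma B.2 shows that badness for $\mathcal V_\Omega$ forces
$$\sigma_p(Q^\top V+\delta^{327}Q^\top\Omega)\le2u.$$
Some column of this $p\times p$ matrix is then within $2u\sqrt p$ of the span of the others. Conditioning on the other columns bounds the total probability by $2p^{3/2}u\delta^{-327}\le\delta^{16}$. Averaging (9) over $\Omega$ and applying Fubini's theorem proves (7). ∎

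**Step 4: little accumulates between successes.** Fix $t$ and put $t_0=\max\{0,\ t-\lceil W\log(2/\delta)\rceil\}$.

We first bound the momentum on $[t_0,t]$. The proof of Lemma B.1 gives $\|\mathbb E[\hat G_j\mid\mathcal F_{j-1}]\|_F\le\|G\|_F+C\rho$. Thus $\|M_i-\tilde M_i\|_F\le C/K$, where
$$\tilde M_i=\frac1W\sum_{j\le i}\beta^{i-j}\big(\hat G_j-\mathbb E[\hat G_j\mid\mathcal F_{j-1}]\big).$$
By (5), $\mathbb E\|\tilde M_i\|_F^2\le Cd/K^2$. Cover $[t_0,t]$ by $O(\log K)$ intervals of length at most $W$. On each, apply Doob's inequality to the martingale $\beta^{-i}\tilde M_i$. This shows that
$$\max_{t_0\le i\le t}\|M_i\|_F\le1\tag{10}$$
except with probability $Cd\log K/K^2\le C/K$.

Let $\tau$ be the last time in $[t_0,t]$ with $\operatorname{def}_\tau\le\delta/2$, or $\tau=t_0$ if there is none. We show that, except with probability $C/K$,
$$\Theta:=\frac1W\sum_{\tau<j\le t}\|\hat G_j\|_F\le\delta/4.\tag{11}$$

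Consider all inactive steps in $(t_0,t]$, together with the last $\ell$ steps. By (5), the sum of $\|\hat G_j\|_F/W$ over them has expectation at most
$$C\sqrt d\,\delta^2\log K+\ell/\sqrt W\le\delta^{3/2}.$$
Their contribution to $\Theta$ is thus at most $\delta/8$, except with probability $8\sqrt\delta$.

Let $\mathcal J$ be the set of active steps in $(\tau,t-\ell]$. On (10), the event $\mathcal B_j$ occurs for every $j\in\mathcal J$.

To bound $|\mathcal J|$, fix $i\in(t_0,t]$. Let $j_1$ be the first active step at or after $i$, and let $j_{l+1}$ be the first active step after $j_l+\ell$. Activity of step $j$ is determined by $(\mathcal F_{j-1},\xi_j)$, and $\mathcal B_j\in\mathcal F_{j+\ell}$. Applying Lemma B.3 successively gives
$$\Pr(j_{14}\le t-\ell\text{ and }\mathcal B_{j_1},\dots,\mathcal B_{j_{14}}\text{ all occur})\le\delta^{210}.$$
There are at most $CW\log K$ choices of $i$. Hence, on (10) and outside an event of probability $\delta$, we have $|\mathcal J|\le13(\ell+1)$.

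Conditional Cauchy–Schwarz, (5) and Lemma B.3 also give
$$\mathbb E\sum_{t_0<j\le t-\ell}\frac{\|\hat G_j\|_F^2}{W^2}\mathbf 1_{\mathcal B_j}\le\frac{Cd\log K}{K^2}\delta^{15/2}\le\delta^{15/2}.$$
This sum is at most $\delta^7$, except with probability $\sqrt\delta$. The steps in $\mathcal J$ then contribute at most $\sqrt{13(\ell+1)\delta^7}\le\delta/8$ to $\Theta$. This proves (11).

By (6) and (11), $\operatorname{def}_t\le\beta^{t-\tau}\operatorname{def}_\tau+\delta/2$. There are three cases.

- If $\operatorname{def}_\tau\le\delta/2$, then $\operatorname{def}_t\le\delta$.
- If $\tau=t_0>0$, then $\beta^{t-\tau}\le\delta/2$ and $\operatorname{def}_\tau\le1$, so again $\operatorname{def}_t\le\delta$.
- Otherwise $\tau=0$, and $\|M_t-\beta^tM_0\|_F\le\Theta\le\delta$.

Restoring the units proves Lemma 4.2. ∎

### Proof of Theorem 4.3

Since $n\ge4$, we can choose $C_1$ so that $n^{C_1}\ge(C_0n^4)^{2400}$.

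**One step.** Use the decomposition of Lemma B.1, with $Y=sZ$ and $D'=b_tM_0$. In case (a), (F1) gives
$$\langle G,O_t\rangle\ge\|G+Y\|_{(k)}-\|Y\|_{(k)}-2\sqrt k\|D+D'\|_F.$$

In case (b), on the event of Lemma 4.2, apply Lemma A.1 to $(1+b_t)M_t$ with $\theta=K^{-2}$ and $\lambda=(1+b_t)K\Lambda$. Off that event, the left side of the inequality in Lemma A.1 is at most $2\sqrt k\|G\|_F\le2\sqrt k\Lambda$.

Take expectations. Lemma 4.1 and the bound on $\mathbb EJ$ apply conditionally on $s$, and Lemma B.1 bounds the remaining terms. We obtain
$$\psi(G)-\mathbb E\langle G,O_t\rangle\le C\sqrt{1+b_t}\,\mathcal E+C\sqrt k\,b_t\|M_0\|_F+\frac{Ck(1+b_t)\Lambda}K,\tag{12}$$
where the last term is absent in case (a).

**One epoch.** For $t\le W/\sqrt r$, bound the left side of (12) trivially by $2\sqrt k\|G\|_F$. For later $t$, use (12). Since $b_t\le1/(e^{t/W}-1)$, comparison with integrals gives
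$$\sum_{t\ge1}\sqrt{b_t}\le\pi W,\qquad\sum_{t>W/\sqrt r}b_t\le CW\log(er).$$
We have $W/\nu\le1/C_0$. In case (b) we also have $k\log(er)/K\le1/(C_0\sqrt r)$. Therefore
$$\psi(G)-\frac1\nu\sum_{t=1}^\nu\mathbb E\langle G,O_t\rangle\le C\mathcal E+\frac C{C_0}\Big(\sqrt{\tfrac kr}\|G\|_F+\sqrt k\log(er)\|M_0\|_F\Big).\tag{13}$$

The epoch moves the iterate by $-\eta A\sum_tO_t$, which has norm at most $\eta\sqrt k\,\nu$. Smoothness gives
$$\frac1\nu\sum_{t=1}^\nu\langle G,O_t\rangle\le\frac{f(X_0)-f(X_\nu)}{\eta\nu}+\frac{L\eta k\nu}2.\tag{14}$$

**All epochs.** Let a bar denote the total expectation averaged over epochs. Lemma B.1 and $\beta^\nu\le1/2$ give
$$\mathbb E\|M_\nu\|_F\le\tfrac12\|M_0\|_F+\|G\|_F+C\sqrt r\,\mathcal E.$$
The momentum projection shrinks norms by a factor of at least $m$, and the first epoch starts at zero. Since $m\ge r\log(er)$,
$$\sqrt k\log(er)\,\overline{\|M_0\|_F}\le\frac{2\sqrt k}r\Big(\overline{\|G\|_F}+C\sqrt r\,\overline{\mathcal E}\Big).$$
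Combining this with (13) and the telescoping sum of (14) yields
$$\overline{\psi(G)}\le\frac{\Delta_0}{\eta T}+\frac{L\eta k\nu}2+C\overline{\mathcal E}+\frac C{C_0}\sqrt{\tfrac kr}\,\overline{\|G\|_F}.$$

Each $A$ is independent of the starting point of its epoch. So (F3) and (H) give
$$\overline{\mathcal E}\le\frac{\overline{\|G\|_F}}{\sqrt{C_0r}}+\sigma\sqrt{\frac{rn}{mNW}}+L\eta k\nu+L\mu\sqrt k\,d.$$
All these averages are finite, because the steps are bounded. Since $\psi(G)\ge\frac14\sqrt{k/r}\|G\|_F$, a sufficiently large $C_0$ lets us absorb both terms containing $\overline{\|G\|_F}$. Thus
$$\overline{\psi(G)}\le C\Big(\frac{\Delta_0}{\eta T}+L\eta k\nu+L\mu\sqrt k\,d+\sigma\sqrt{\frac{rn}{mNW}}\Big).$$

Finally, (F3) shows that at the start $X_0$ of each epoch,
$$\mathbb E_A\psi(G)\ge\frac18\sqrt{\frac r{3m}}\Big(\|\nabla f(X_0)\|_2+\sqrt{\tfrac kr}\|\nabla f(X_0)\|_F\Big).$$
Within an epoch the gradient changes by at most $L\eta\sqrt k\,\nu$ in Frobenius norm. This proves (2). ∎

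## Appendix C: Complexity and Memory Analysis

*Proof of Corollary 4.4.* For a sufficiently large absolute constant $C_2\ge C_0$, choose
$$
W=\frac{C_2}N\Big(\frac{n\sigma^2}{\epsilon^2}+W_0\Big),\qquad
\nu=\lceil C_0W\rceil,\qquad
T=\nu\Big\lceil C_2\frac kr\frac{mL\Delta_0}{\epsilon^2}\Big\rceil,
$$
$$
\eta=\sqrt{\frac{\Delta_0}{Lk\nu T}},\qquad 0<\mu\le\frac\eta{rn}.
$$
These values satisfy (H). In case (b) they also satisfy $W\ge n^{C_1}$, because $N\le n$. The right side of (2) is at most
$$C\sqrt{\frac{kmL\Delta_0\nu}{rT}}+C\sigma\sqrt{\frac n{NW}}\le\epsilon.$$
The run uses $2NT$ evaluations, which gives the spectral-norm bound. Replacing $\epsilon$ by $\sqrt{k/r}\,\epsilon$ gives the Frobenius-norm bound. ∎

The optimizer state consists of $A$, $M$ and $V$, which take $mr+rn+nk$ numbers whatever the momentum window. An SPI step costs $O(rnk)$ operations. The exact variant can be computed from the $r\times r$ matrix $MM^\top$ in $O(r^2n)$ operations. When $k\asymp r$, part (a) of Theorem 4.3 is therefore available at the same order of cost per step as SPI.
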